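\documentclass[11pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}

\title{Transmitter Cooperation in MIMO Multiple Access Channels with Individual Power Constraints Is Nearly Stable at Every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Transmitters that signal jointly to a common receiver must divide the resulting rate, and a coalition that is offered too little will leave. This paper bounds the incentive to leave for all channel matrices, all SNRs and any number of users. We assume Gaussian signaling, transferable rates, cost-free cooperation, and per-antenna or per-user power budgets that are not pooled. One convex program yields an explicit division of the cooperative capacity. If the remaining users keep their signals unchanged, or jam, no deviating coalition gains more than $0.8\%$ of its share, or more than $\delta\approx0.0315$ bit per spatial stream. The constant $\delta$ is optimal, and $0.8\%$ cannot be lowered to $0.69\%$. We then treat the partition form game, in which the remaining users maximize their own rate. A successive cancellation receiver whose time sharing depends on the partition limits the gain to both $20\%$ and $0.26$ bit per stream under merging expectations, and to half a bit per receive antenna under rational expectations. No receiver that gives each coalition at least its single user decoding rate can reduce the first two figures to $2\%$ or $0.075$ bit.
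\end{abstract}

\section{Introduction}
Joint transmission turns separate transmitters (TXs) into one large array and raises the rate they can deliver over a multiple access channel (MAC). When the TXs have different owners, this gain is available only if the rate can be divided so that every coalition is content to stay. Such divisions form the \emph{core} of a coalitional game.

Consider several operators whose base stations can all reach one mobile receiver (RX). If the core is empty, every contract between them leaves some group with a reason to break away. The size of that reason decides whether it matters: a gain of a fraction of a percent is offset by a small exit fee, while a gain that grows with the SNR is not. The operators therefore need to know how unstable cooperation can be, which contract to write, and how the RX should decode.

Earlier work has mostly asked whether the core is empty. La and Anantharam \cite{La} found a nonempty core for a scalar MAC in which outsiders jam and data are not beamformed; see also \cite{Madiman}. Mathur, Sankar and Mandayam \cite{Mathur} allowed joint encoding in the jamming model and reported that the core can be empty. Yerramalli, Jain and Mitra \cite{YJM}, whose work is our starting point, replaced the jammers by self-interested coalitions and obtained a \emph{partition form game} (PFG). They studied single user decoding (SUD) and successive interference cancellation (SIC) in the limits of low and high SNR. They left open the case of finite SNR and the choice of a stabilizing time sharing between decoding orders, and they suggested a least-core penalty for unstable games without bounding its size. Channel-dependent conditions for a nonempty $\epsilon$-core under zero forcing are given in \cite{MJ}, and payments for recruiting a distributed array are studied in \cite{Cao}.

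\emph{The main contribution of this paper is one explicit division of the cooperative capacity whose instability is bounded independently of the channel gains, the SNR and the number of users.} In the jamming model of \cite{Mathur} we determine the worst-case least-core penalty exactly. In the PFG of \cite{YJM} we construct an SIC RX whose worst-case penalty under merging expectations is within a factor of $3.5$ of the best possible for any RX that is at least as good as SUD. Table~\ref{tab:sum} summarizes the results. They require that power is not pooled between users, and Section~\ref{sec:disc} shows that this restriction is necessary.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Behavior of outsiders & Gain from deviating is at most & Unavoidable on some channel\\ \hline\hline
Jam, or keep their signals & $0.8\%$, and $r\delta$ & $0.69\%$; anything below $r\delta$\\ \hline
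Merge (balanced SIC RX) & $20\%$, and $0.26r$ bit & $2\%$; $0.075r$ bit\\ \hline
Rational (balanced SIC RX) & $M/2$ bit & \\ \hline
\end{tabular}
\caption{Results for $r$ cooperative streams and $M$ receive antennas.}
\label{tab:sum}
\end{table}

Several tools come from earlier work. Building core allocations from dual prices goes back to Owen \cite{Owen}. The water-filling form of the per-antenna optimum appears in \cite{Vu}. We pass to a stronger channel with the same optimum, in the spirit of the channel enhancement of \cite{WSS}. The new step reduces the gain of a coalition to a sum of scalar moment problems.

Section~\ref{sec:pre} gives the game theoretic definitions, and Section~\ref{sec:model} the signal model and the allocation. Section~\ref{sec:jam} treats jamming and unchanged interference, Section~\ref{sec:sic} treats the PFG, and Section~\ref{sec:con} concludes.

\section{Cooperative Game Theory - Preliminaries}\label{sec:pre}
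Let $\cK=\{1,\dots,K\}$ be the set of users and $C(\cK)$ the utility of the grand coalition (GC). An \emph{allocation} is a vector $x\ge0$ with $x(\cK)=C(\cK)$, where $x(S)=\sum_{k\in S}x_k$. Throughout, $S$ is a nonempty proper coalition and $U=\cK\setminus S$.

\begin{mydef}
Let $d(S)$ be the utility that $S$ expects on leaving the GC. We write $\epsilon^*(d)$ for the least $\epsilon\ge0$ such that some allocation satisfies $d(S)\le x(S)+\epsilon$ for all $S$. We write $\alpha^*(d)$ for the least $\alpha\ge1$ such that some allocation satisfies $d(S)\le\alpha x(S)$ for all $S$.
\end{mydef}
These are the least-core penalty \cite{SS} and the relative cost of stability \cite{Bach}. The core is nonempty exactly when $\epsilon^*=0$.

\begin{mydef}
In a PFG, $S$ has a utility $v(S;T)$ for each partition $T$ containing it. Under \emph{merging expectations}, $d(S)=v(S;\{S,U\})$. Under \emph{rational expectations}, $d(S)=v(S;T)$ for a partition $T\ni S$ that maximizes the total utility of the other coalitions \cite{Hafalir,YJM}.
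\end{mydef}

\section{Signal Model}\label{sec:model}
The RX has $M$ antennas and observes $Y=HX+Z$, where $X$ stacks the signals of all transmit antennas and $Z\sim\mathcal{CN}(0,I)$. The SNR is absorbed into $H$. Logarithms are natural, and rates are in nats unless bits are specified.

The antennas of each user are divided into groups, and group $b$ has a total power budget $P_b$. This covers per-antenna and per-user constraints. Groups with zero budget or zero channel are deleted. A coalition encodes jointly with a Gaussian codebook, independently of other coalitions. Let $\cQ_S$ be the set of covariance matrices that are supported on the antennas of $S$ and respect its budgets. With $G=H^HH$, define
\[
R(Q)=\log|I+GQ|,\quad C(S)=\max_{Q\in\cQ_S}R(Q),\quad B(S,J)=\max_{Q\in\cQ_S}R(Q+J)-R(J).
\]
Thus $C(S)$ is the interference-free capacity of $S$, and $B(S,J)$ is its best rate when interference of covariance $J$ is treated as noise.

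\subsection{The allocation}
Let $Q^*$ achieve $C(\cK)$, and let $r$ be its rank, the number of \emph{streams}. By convex duality, $Q^*$ maximizes $R(Q)-\Tr\Lambda Q$ over $Q\succeq0$, where the diagonal matrix $\Lambda$ carries the multiplier of each group on the antennas of that group. Every multiplier is positive, since otherwise the maximum would be infinite. Hence all budgets are tight.

Replace $H$ by $H\Lambda^{-1/2}$ and each $Q$ by $\Lambda^{1/2}Q\Lambda^{1/2}$, and rescale the budgets accordingly. No rate changes, and we use these units from now on. The GC covariance becomes the unique maximizer of $R(Q)-\Tr Q$, which by water-filling is
\begin{equation}
E=I-W,\qquad W=\max(G,I)^{-1},
\end{equation}
with the maximum taken eigenvalue by eigenvalue. We write $E_{SS},E_{SU},\dots$ for blocks, and $E_S,E_U$ for $E_{SS},E_{UU}$ padded with zeros. Since the budgets are tight,
\begin{equation}\label{e:budget}
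E_S\in\cQ_S,\qquad \Tr Q\le\Tr E_S\quad\text{for all }Q\in\cQ_S .
\end{equation}
Also $C(\cK)=\Tr(-\log W)$. We give each user the diagonal entries that belong to its antennas:
\begin{equation}\label{e:alloc}
x(S)=\Tr\,[-\log W]_{SS}.
\end{equation}
Computing $x$ takes one convex program and one eigendecomposition. Below, $x$ always denotes this allocation.

\section{TX Cooperation Game with Jamming or Unchanged Interference}\label{sec:jam}
\subsection{Utility of a deviating coalition}
We consider two utilities,
\[
u(S)=\min_{J\in\cQ_U}B(S,J),\qquad q(S)=B(S,E_U).
\]
The first is the jamming utility of \cite{Mathur}. The second involves no threat: the outsiders keep the covariance that they used in the GC. Clearly $u\le q$. We prove upper bounds for $q$ and lower bounds for $u$.

Let $h(\xi)=\xi-1-\log\xi$ for $0<\xi\le1$ and $h(\xi)=0$ for $\xi>1$. For $0<\theta\le1$, the Schur complement of the $U$ block of $W+\theta E_U$ is
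\begin{equation}\label{e:X}
X_\theta=I-E_{SS}-E_{SU}\bigl(I-(1-\theta)E_{UU}\bigr)^{-1}E_{US}\succ0 .
\end{equation}

\begin{lemma}\label{l:wf}
Let $Q,J\succeq0$ and $G_J=(I+GJ)^{-1}G$. Then $R(Q+J)-R(J)=\log|I+G_JQ|$ and $G_J\preceq(W+J)^{-1}$. If moreover $Q$ is supported on $S$, $J\succeq\theta E_U$ and $\lambda>0$, then
\[
\log|I+(W+J)^{-1}Q|-\lambda\Tr Q\le\Tr h(\lambda X_\theta).
\]
\end{lemma}
\begin{IEEEproof}
The identity is immediate. If $G\succ0$, then $G_J=(G^{-1}+J)^{-1}$ and $G^{-1}\succeq W$. Singular $G$ follows by continuity. The $S$ block of $(W+J)^{-1}$ is at most $X_\theta^{-1}$. Water-filling gives $\max_{Q\succeq0}\log|I+X_\theta^{-1}Q|-\lambda\Tr Q=\Tr h(\lambda X_\theta)$.
\end{IEEEproof}

\subsection{TX Cooperation - Properties}
The sharp constant is
\begin{equation}\label{e:delta}
\delta=\sup_{0<s,t<1}\left[\log\left(1+\frac{ts}{1-ts-t(1-t)s^2}\right)+t\log(1-s)\right].
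\end{equation}
Numerically, $\delta\approx0.0218$ nat $\approx0.0315$ bit. For $0<s<1$ and $0\le y\le s$, put
\[
\nu=\frac1{1-s},\quad L=\log\nu,\quad \ell(s)=\frac Ls,\quad m=s-y,\quad D=1+y+\nu y^2,
\]
and $f_\lambda(y,s)=y\ell-\log D-\lambda my$. Direct substitution gives
\begin{equation}\label{e:id}
1-m-my=D/\nu,\qquad -\log(D/\nu)-m\ell=y\ell-\log D .
\end{equation}
With $m=ts$, the bracket in (\ref{e:delta}) is therefore $y\ell-\log D+\log(1-my)$. The function $\ell=\sum_{j\ge0}s^j/(j+1)$ is convex in $s$. Since $\ell=\frac L2(1+\coth\frac L2)$, it is also convex in $L$, with slope below $1$.

\begin{lemma}\label{l:scalar}
(a) $f_1\le0.008\,m\ell$.
(b) There is $\lambda\ge1$ such that $f_\lambda+\lambda-1-\log\lambda\le\delta$ for all $(y,s)$.
\end{lemma}
\begin{IEEEproof}
Fix $s$. Let $g(y)$ be either $f_\lambda$ with $1\le\lambda\le1.07$, or $f_1-0.008m\ell$ (for which $\lambda=1$). Then $g(s)=0$, and $D^2g''=2\lambda D^2+2\nu D-4\nu+1$ increases with $y$. So $g$ is first concave and then convex, and
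\begin{equation}\label{e:shape}
g'(y_0)\le0\quad\Longrightarrow\quad g\le\max\{g(y_0),0\}\ \text{ on }[y_0,s].
\end{equation}

(a) If $\nu\le3$, then $\ell\le1+s$ by convexity, as $\ell(2/3)<5/3$. Thus $f_1'(0)\le0$, and $f_1\le0$ by (\ref{e:shape}).

For $\nu\ge3$, put $\kappa=1.008\ell-s$. We claim that
\begin{equation}\label{e:kappa}
\kappa<\rho_1:=\frac{\sqrt{1+0.4\nu}}{1.1}-0.2,\qquad
\kappa<\rho_2:=0.95+\sqrt{0.032L(0.95\nu-1)}.
\end{equation}
All three functions are convex in $L$. For $\rho_2$, put $c=0.95\nu\ge2$ and $P=L(c-1)$; then $2PP''-P'^2=c^2(L^2+2L-1)-2c(L^2+L-1)-1\ge2cL-1>0$. It therefore suffices to compare $\kappa$ with tangent lines (in $L$) of $\rho_1,\rho_2$ at the ends of intervals. The slope of $\kappa$ is below $1.008$, and its values at $\nu=3,14,50$ are below $0.995$, $1.937$, $3.044$. The following entries, rounded down, prove the claim.
\begin{center}
\begin{tabular}{|c|c|c|c|}
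\hline
Tangent & Range of $\nu$ & Left end & Right end\\ \hline
$\rho_1$ at $\nu=7$ & $[3,14]$ & $1.018$ & $2.024$\\
$\rho_1$ at $\nu=20$ & $[14,\infty)$ & $2.094$ & slope $1.21$\\
$\rho_2$ at $\nu=10$ & $[3,14]$ & $1.001$ & $1.947$\\
$\rho_2$ at $\nu=20$ & $[14,50]$ & $1.938$ & $3.099$\\
$\rho_2$ at $\nu=50$ & $[50,\infty)$ & $3.362$ & slope $1.54$\\ \hline
\end{tabular}
\end{center}
Let $y_0<0.1$ solve $D=1.1$. There $1+2\nu y_0=\sqrt{1+0.4\nu}$, so $g'(y_0)\le\kappa-\rho_1<0$ for every choice of $g$. On $[0,y_0]$ we have $\log D\ge0.95(D-1)$, and hence
\begin{equation}\label{e:quad}
f_1+0.008y\ell\le(\kappa-0.95)y-(0.95\nu-1)y^2\le\frac{(\kappa-0.95)_+^2}{4(0.95\nu-1)}\le0.008L.
\end{equation}
As $L-y\ell=m\ell$, this is (a) on $[0,y_0]$. It extends to $[y_0,s]$ by (\ref{e:shape}).

(b) We first show that $f_\lambda$ has a unique maximizer for each $\lambda\in[1,1.07]$. At $\nu=35$, $y=0.026$ we have $f_\lambda>0.02$. By (a), any point with such a value has $\nu>12$. The fraction in (\ref{e:quad}) tends to $0$ as $\nu\to\infty$. Together with (\ref{e:shape}) and $g'(y_0)<0$, this shows that maximizers exist, are interior, lie in a compact set independent of $\lambda$, and satisfy $D\le1.1$. In particular $y<0.06$.

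Now let primes denote derivatives in $L$, and put $b=\ell'-\lambda/\nu$ and $\Xi=\ell-\lambda s-2b$. Stationarity in $L$ and in $y$ gives
\begin{equation}\label{e:stat}
\nu y/D=b,\qquad \Xi=1/D-2\lambda y.
\end{equation}
For $\nu\ge12$ we have $0.844<\ell'<1$ and $\ell\le2.72+(\nu-12)/12$, so $0\le\ell''=(\ell-2\ell')/(\nu-1)\le0.1$. It follows that $0.75\le b\le1$, $0\le b'\le0.2$ and $\Xi'=b-2b'\ge0.35$. The functions $\sigma=b/\nu$ and $\tau=b^2/\nu$ then satisfy
\[
0\le-\sigma'=(\Xi'+b')/\nu\le0.14\,\Xi',\qquad 0\le-\tau'=b\,\Xi'/\nu\le0.09\,\Xi'.
\]
At a maximizer, $y=\sigma D$ and $D=1+\sigma D+\tau D^2$, so $\sigma+\tau\le0.1$.

Two maximizers with the same $L$ coincide, since $y/D$ is strictly increasing on $[0,y_0]$. Suppose that two maximizers have $L_1<L_2$, and put $\beta=\Xi_2-\Xi_1>0$. Subtracting their equations for $D$ gives
\[
(D_1-D_2)\bigl(1-\sigma_1-\tau_1(D_1+D_2)\bigr)=(\sigma_1-\sigma_2)D_2+(\tau_1-\tau_2)D_2^2 .
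\]
The second factor on the left is at least $0.78$. Hence $0\le D_1-D_2\le0.34\beta$ and $y_1-y_2\le0.19\beta$. By (\ref{e:stat}), $\beta\le0.34\beta+2.14\cdot0.19\beta<\beta$, a contradiction.

The maximizer is thus unique, and by compactness it is continuous in $\lambda$. At the maximizer, $\lambda-1/(1-my)$ is negative for $\lambda=1$ and positive for $\lambda=1.07$. Choose $\lambda$ where it vanishes. At that maximizer, $f_\lambda+\lambda-1-\log\lambda=y\ell-\log D+\log(1-my)\le\delta$.
\end{IEEEproof}

\subsection{TX Cooperation - Stability}
\begin{thm}\label{t:main}
For every channel and all budgets as in Section~\ref{sec:model}, the allocation (\ref{e:alloc}) satisfies
\[
u(S)\le q(S)\le\min\{1.008\,x(S),\ x(S)+r\delta\}\qquad\text{for all }S.
\]
\end{thm}
\begin{IEEEproof}
Let $p_i$ be an orthonormal eigenbasis of $X_1=I-E_{SS}-E_{SU}E_{US}$, with eigenvalues $\xi_i$. Pad each $p_i$ with zeros on $U$, and put $m_i=p_i^HEp_i$ and $\pi_i=p_i^H(-\log W)p_i$. By Lemma~\ref{l:wf} and (\ref{e:budget}), for every $\lambda\ge1$,
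\begin{equation}\label{e:sum}
q(S)-x(S)\le\sum_i\bigl[h(\lambda\xi_i)+\lambda m_i-\pi_i\bigr],\qquad x(S)=\sum_i\pi_i .
\end{equation}
If $m_i=0$, then $Ep_i=0$ and the $i$th term vanishes. If $m_i>0$, then $\xi_i<1$. This happens for at most $r$ indices, because the range of $I-X_1$ lies in that of $[E_{SS}\ E_{SU}]$.

Fix such an index and drop it from the notation. Let $\gamma$ be a random eigenvalue of $E$, where an eigenvector $z$ is chosen with probability $|z^Hp|^2$. Then $m=\Ex\gamma$ and $\pi=\Ex[\gamma\ell(\gamma)]$, and
\begin{equation}\label{e:var}
\|E_{US}p\|^2\le\|Ep\|^2-m^2=\Ex\gamma^2-m^2 .
\end{equation}
Define the reweighted expectation $\tilde\Ex[\,\cdot\,]=\Ex[\gamma\,\cdot\,]/m$, and put $s=\tilde\Ex\gamma\in[m,1)$ and $y=s-m$. Jensen's inequality gives $\pi\ge m\ell(s)$, and (\ref{e:var}) gives $\xi\ge1-m-my$. The function $h$ is nonincreasing and $h(z)\le z-1-\log z$ for all $z>0$. Using (\ref{e:id}), we obtain
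\[
h(\lambda\xi)+\lambda m-\pi\le f_\lambda(y,s)+\lambda-1-\log\lambda .
\]
For $\lambda=1$ this is at most $0.008\pi$ by Lemma~\ref{l:scalar}(a). For the $\lambda$ of Lemma~\ref{l:scalar}(b) it is at most $\delta$. Summing in (\ref{e:sum}) completes the proof.
\end{IEEEproof}

\begin{thm}\label{t:sharp}
For each $r\ge1$, the suprema of $\epsilon^*(u)$ and of $\epsilon^*(q)$ over all systems with $r$ streams both equal $r\delta$. The suprema of $\alpha^*(u)$ and $\alpha^*(q)$ over all systems lie in $(1.0069,1.008]$.
\end{thm}
\begin{IEEEproof}
Only the lower bounds for $u$ remain. Take $K$ single antenna users with budgets $s/K$ and $G=I+(\nu-1)\mathbf1\mathbf1^H/K$, where $\nu=1/(1-s)$. The matrix $E=s\mathbf1\mathbf1^H/K$ maximizes $R(Q)-\Tr Q$ and meets the budgets with equality. So $r=1$, $C(\cK)=\log\nu$ and $G^{-1}=W$.

Let $|S|=tK$, $m=ts$ and $y=s-m$. Let $p$ and $p'$ be the normalized indicator vectors of $S$ and $U$, and put $z=p+\sqrt{my}\,p'$. Then $z^HWz=1-m-my-my^2$. Every $J\in\cQ_U$ has $z^HJz\le my\Tr J\le my^2$. By the Cauchy--Schwarz inequality, $p^H(W+J)^{-1}p\ge1/(1-m-my)$. The feasible choice $Q=mpp^H$ thus gives
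\[
u(S)\ge\log\left(1+\frac m{1-m-my}\right).
\]
By averaging, any allocation gives some coalition of size $tK$ at most $t\log\nu$. That coalition gains at least the bracket in (\ref{e:delta}). Since rational $t$ are dense, the case $r=1$ follows.

For general $r$, take $r$ orthogonal copies and join the worst treated coalitions of the copies. With independent inputs, the mutual information is at least the sum over the copies, even if the jamming is correlated. Finally, $K=25$, $t=0.96$ and $\nu=18$ give a gain above $0.0192$ on a share below $2.775$, so $\alpha^*(u)>1.0069$.
\end{IEEEproof}

The multiplicative bound does not need a common RX. Consider a Gaussian interference network in which each user owns transmit antennas, with per-antenna budgets, and some single antenna receivers that decode separately. The jamming utility $u_{\rm net}(S)$ is the broadcast sum capacity from the antennas of $S$ to the receivers of $S$, minimized over Gaussian jamming covariances $J\in\cQ_U$. The GC obtains the sum capacity of the whole broadcast channel.

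\begin{cor}
Every such network has $\alpha^*(u_{\rm net})\le1.008$.
\end{cor}
\begin{IEEEproof}
For $\Sigma\succ0$ with unit diagonal, pool all receivers and give their noise covariance $\Sigma$. This is a MAC; call its GC utility $C_\Sigma$ and its jamming utility $u_\Sigma$. The broadcast sum capacity under per-antenna constraints equals $\inf_\Sigma C_\Sigma$ \cite{YuLan}. Broadcast rates do not depend on noise correlation, and pooling receivers cannot lower them, so $u_{\rm net}\le u_\Sigma$. Apply Theorem~\ref{t:main} along a minimizing sequence of $\Sigma$ and take a limit point of the allocations.
\end{IEEEproof}

\emph{Discussion:} The $25$ users in the proof of Theorem~\ref{t:sharp} are interchangeable, yet the core is empty. Equilibrium utilities under SUD are at least $u$, so the exact stability at all SNRs suggested by the simulations in \cite{YJM} fails in general. Theorem~\ref{t:main} shows that in the jamming model the failure is always small.

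\section{TX Cooperation Game with a Time Sharing SIC Receiver}\label{sec:sic}
\subsection{Non-cooperative game between TXs}
We now let the outsiders maximize their own rates. As in \cite{YJM}, the RX announces for each partition a time sharing between decoding orders. Each coalition chooses a feasible covariance for each order, and utilities are Nash equilibrium (NE) rates.

Consider the partition $\{S,U\}$ with $S$ decoded first. Then $U$ sees no interference and uses a covariance $J$ achieving $C(U)$, while $S$ obtains
\[
w(S)=B(S,J)\le C(S).
\]
This is well defined, since $HJH^H$ is unique by strict concavity. The two orders give the rate pairs $(w(S),C(U))$ and $(C(S),w(U))$. In any partition and order, the rates sum to at most $C(\cK)$. We abbreviate $v(S;\{S,U\})$ to $v(S)$.

\begin{mydef}
A \emph{balanced SIC RX} chooses, for each partition $\{S,U\}$, a time sharing that makes $v(S)-x(S)$ and $v(U)-x(U)$ as close as possible. Its time sharing for finer partitions is arbitrary.
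\end{mydef}

\subsection{TX Cooperation - Properties}
We use Jensen's trace inequality \cite{HP}. Let $f$ be convex on an interval containing $0$, with $f(0)=0$. If $A$ is Hermitian with spectrum in that interval and $0\preceq F\preceq I$, then $\Tr f(FAF)\le\Tr Ff(A)F$.

\begin{prop}\label{p:add}
For every $U$, $x(U)\le C(U)+0.18r$. Consequently $w(S)\le x(S)+0.18r$.
\end{prop}
\begin{IEEEproof}
Let the columns of $V$ be orthonormal eigenvectors for the $r$ eigenvalues of $G$ that exceed $1$, and write $V^HGV=I+\Sigma^2$ with $\Sigma\succ0$ diagonal. Let $\Pi$ project onto the antennas of $U$, and put $F=(V^H\Pi V)^{1/2}$ and $\psi(a)=\log(1+a^2)$. Then $x(U)=\Tr F\psi(\Sigma)F$.

We have $G\succeq V(I+\Sigma^2)V^H$ and $E=V\Sigma^2(I+\Sigma^2)^{-1}V^H$. Hence
\[
C(U)\ge R(E_U)\ge\log|I+AA^H|,\qquad A=(I+\Sigma^2)^{1/2}F^2\Sigma(I+\Sigma^2)^{-1/2}.
\]
The matrix $A$ has the same eigenvalues as $F\Sigma F$. The function $\psi(e^t)$ is convex and increasing. By Weyl's majorant theorem \cite[Thm.~II.3.6]{Bhatia}, the sum of $\psi$ over the singular values of $A$ is thus at least its sum over the moduli of the eigenvalues. So $C(U)\ge\Tr\psi(F\Sigma F)$.

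The least concave majorant $\hat\psi$ of $\psi$ on $[0,\infty)$ is linear, with slope below $0.805$, up to a point near $1.98$, and equals $\psi$ afterwards. Thus $\hat\psi-\psi\le\max_{[0,2]}(0.805a-\psi(a))<0.18$. Jensen's trace inequality now gives
\[
C(U)+0.18r\ge\Tr\hat\psi(F\Sigma F)\ge\Tr F\hat\psi(\Sigma)F\ge x(U).
\]
The second claim follows from $w(S)\le C(\cK)-C(U)$.
\end{IEEEproof}

\begin{prop}\label{p:mult}
For every $S$, $w(S)\le\frac65x(S)$.
\end{prop}
\begin{IEEEproof}
Put $\theta=1/5$ and $\phi=4/5$. We compare self-interested outsiders with outsiders that send $\theta E_U$. Let $J$ achieve $C(U)$, and let $Q$ be the best response of $S$.

\emph{Step 1: a stronger channel.} The gradient of $R$ at $J$ is $G_J$. Optimality of $J$ and (\ref{e:budget}) give
\begin{equation}\label{e:foc}
\Tr(G_J-I)(J-E_U)\ge0.
\end{equation}
Let $F=\min(G,I)^{1/2}$ and $\Delta=I-F^2$. Then $G=FW^{-1}F$, $FE=E$, $\Delta E=0$ and $\Delta\preceq W$. Also $G_J=FAF$ with $A=(W+FJF)^{-1}\preceq W^{-1}$. Put $\hat G=G_J+\Delta$. Then $0\prec\hat G\preceq G+\Delta=W^{-1}$, so $\hat J=\hat G^{-1}-W\succeq0$.

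Let $\omega(z)=z+1/z-2$, which is convex and nonnegative. Since $\hat G-I=F(A-I)F$, Jensen's trace inequality gives $\Tr\omega(\hat G)\le\Tr\omega(A)$. Therefore
\[
\Tr(\hat G-I)(\hat J-E)=-\Tr\omega(\hat G)\ge-\Tr\omega(A)-\Tr\Delta J=\Tr(G_J-I)(J-E).
\]
Add the identity $\Tr(\hat G-I)(E-E_U)=\Tr(G_J-I)(E-E_U)-\Tr\Delta E_U$ and use (\ref{e:foc}):
\begin{equation}\label{e:foc2}
\Tr(\hat G-I)(E_U-\hat J)\le\Tr\Delta E_U=\Tr\Delta E_S\le\Tr(E_{SS}-E_{SS}^2).
\end{equation}
The equality holds because $\Delta^{1/2}\Pi E^{1/2}=-\Delta^{1/2}(I-\Pi)E^{1/2}$, with $\Pi$ as before. The last inequality uses $\Delta\preceq W$.

\emph{Step 2: mixing with the GC signal.} The function $\Phi(N)=\log|W+N|-\Tr(N-E)$ is concave and nonpositive on $N\succeq0$. Its gradient at $\hat J$ is $\hat G-I$. Let $Q'=E_{SS}+E_{SU}E_{US}$, padded with zeros. By (\ref{e:X}), $|W+E_U+Q'|=1$, so $\Phi(E_U+Q')=-\Tr E_{SU}E_{US}$. Put $\bar J=\phi\hat J+\theta E_U$ and $\bar Q=\phi Q+\theta Q'$. Using $G_J\preceq\hat G$, concavity and (\ref{e:foc2}), we get
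\begin{align*}
w(S)&\le\Phi(\hat J+Q)-\Phi(\hat J)+\Tr E_{SS},\\
\Phi(\hat J+Q)&\le\phi\,\Phi(\hat J+Q)\le\Phi(\bar J+\bar Q)+\theta\Tr E_{SU}E_{US},\\
-\Phi(\hat J)&\le-\Phi(\bar J)+\theta\Tr(E_{SS}-E_{SS}^2).
\end{align*}
Lemma~\ref{l:wf} bounds $\Phi(\bar J+\bar Q)-\Phi(\bar J)$ by $\Tr h(X_\theta)$. Thus
\begin{equation}\label{e:wb}
w(S)\le\Tr h(X_\theta)+\Tr E_{SS}+\theta\Tr(E_{SS}-E_{SS}^2+E_{SU}E_{US}).
\end{equation}

\emph{Step 3: reduction to scalars.} Evaluate the traces in an eigenbasis of $X_\theta$. For an eigenvector $p$ with eigenvalue $\xi$, define $\gamma$, $m$ and $\tilde\Ex$ as in Theorem~\ref{t:main}. Vectors with $m=0$ contribute nothing. By (\ref{e:var}) and $p^HE_{SS}^2p\ge m^2$, it suffices to show
\begin{equation}\label{e:goal}
h(\xi)+(1+\theta)m-2\theta m^2\le\theta m\,\tilde\Ex\chi(\gamma),\qquad \chi(\gamma)=6\ell(\gamma)-\gamma .
\end{equation}
This time define $s\in(0,1)$ by $(1-\phi s)^{-1}=\tilde\Ex(1-\phi\gamma)^{-1}$, and put $y=s-m$ and $\eta=y/(1-\phi y)$. Then $\Ex(1-\phi\gamma)^{-1}=(1-\phi y)/(1-\phi s)$.

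By (\ref{e:X}), $1-m-\xi$ is the maximum of $2\,\mathrm{Re}\,z^HEp-z^H(I-\phi E)z$ over $z$ supported on $U$. Maximize instead over all $z\perp p$. The Schur complement formula for $I-\phi E$ gives
\[
0\le1-m-\xi\le\phi^{-2}\left(1-\phi m-\frac1{\Ex(1-\phi\gamma)^{-1}}\right)=m\eta .
\]
In particular $y\ge0$. Next, $\chi$ is a convex function of $(1-\phi\gamma)^{-1}$, because
\[
(1-\phi\gamma)\chi''-2\phi\chi'=2\phi+6\sum_{j\ge0}(j+1)\Bigl(\frac{j+2}{j+3}-\phi\Bigr)\gamma^j\ge0.8-0.6\gamma>0.
\]
Hence $\tilde\Ex\chi(\gamma)\ge\chi(s)$, and (\ref{e:goal}) follows from
\begin{equation}\label{e:goal2}
h(1-m-m\eta)+\theta m(y-m)\le(1+\theta)m(\ell(s)-1).
\end{equation}

\emph{Step 4: proof of (\ref{e:goal2}).} With $a=1+\theta y$, $b=\theta y^2$ and $\nu=1/(1-s)$, we have $1-m-m\eta=(a+b\nu)/(\nu(1-\phi y))$. Hold $t=m/s$ fixed. Both sides of (\ref{e:goal2}) vanish at $s=0$, so it suffices to compare their derivatives in $s$. After division by $t$, the comparison reads
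\[
\frac{\nu(a+\eta)}{a+b\nu}-(1+2\eta+\phi\eta^2)+2\theta(y-m)\le(1+\theta)(\nu-1).
\]
Put $c=0.8\eta^2+1.6\eta-0.2$. As $y-m\le\eta$, it is enough that $(1.2+c/\nu)(a+b\nu)\ge a+\eta$. Since $1.2+c/\nu\ge1$ and $a\ge1$, we may replace $a$ by $1$.

If $\eta\le0.2$, then already $1.2+c/\nu\ge\min\{1.2,1.2+c\}\ge1+\eta$. If $\eta\ge0.2$, then $c>0$ and $(1.2+c/\nu)(1+b\nu)\ge(\sqrt{1.2}+\sqrt{bc})^2$. Since $\sqrt{1+\eta}\le1.025+0.4\eta$, it suffices that $\sqrt{bc}\ge0.4\eta-0.07$. Substituting $b=\eta^2/(5(1+0.8\eta)^2)$ and squaring turns this into
\[
0.288\eta^4+0.4992\eta^3-0.56768\eta^2+0.2408\eta-0.0245\ge0.
\]
The polynomial is positive at $\eta=0.2$. Its derivative is at least $1.4976\eta^2-1.13536\eta+0.2408$, which has negative discriminant and so is positive.
\end{IEEEproof}

The next bound is a cooperative analogue of the estimate for one pass of iterative water-filling in \cite{Yu04}.

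\begin{prop}\label{p:one}
For every $S$, $w(S)+C(U)\ge C(\cK)-M\log2$.
\end{prop}
\begin{IEEEproof}
With $J,Q$ as above, put $N_1=I+HJH^H$, $N_2=N_1+HQH^H$ and $N=N_2+2N_1$. Then $w(S)+C(U)=\log|N_2|$. Optimality of $Q$ and of $J$ gives
\[
\Tr N_2^{-1}HE_SH^H\le M-\Tr N_2^{-1}N_1,\qquad \Tr N_1^{-1}(I+HE_UH^H)\le M.
\]
Apply $(a+b)^HN^{-1}(a+b)\le a^HN_2^{-1}a+\frac12b^HN_1^{-1}b$ to the columns of $H(I-\Pi)E^{1/2}$ and $H\Pi E^{1/2}$. Together with $N^{-1}\preceq\frac12N_1^{-1}$, this yields $\Tr N^{-1}(I+HEH^H)\le\frac32M-\Tr N_2^{-1}N_1$. Let $\mu_j$ be the eigenvalues of $N_2^{-1}N_1$. Bounding $\log|\cdot|$ by its tangent at $N$,
\[
C(\cK)\le\log|N_2|+\sum_{j=1}^M\Bigl[\log(1+2\mu_j)-\mu_j+\tfrac12\Bigr].
\]
Each summand is largest at $\mu_j=1/2$, where it equals $\log2$.
\end{IEEEproof}

\subsection{TX Cooperation - Stability}
\begin{thm}\label{t:sic}
Consider any channel and budgets as in Section~\ref{sec:model}, with a balanced SIC RX. Under merging expectations, every $S$ has
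\[
d(S)\le\min\{1.2\,x(S),\ x(S)+0.18r\}.
\]
Under rational expectations, every $S$ has $d(S)\le x(S)+\frac M2\log2$.
\end{thm}
\begin{IEEEproof}
Put $a_S=v(S)-x(S)$, so that $a_S+a_U\le0$. If $a_S>a_U$, then $v(S)=w(S)$, since otherwise decoding $S$ first more often would bring the two closer. Likewise, $a_S<a_U$ implies $v(S)=C(S)$.

In particular, $a_S>0$ implies $v(S)=w(S)$. Propositions~\ref{p:add} and~\ref{p:mult} now give the first claim.

If $a_U<a_S$, then $v(U)=C(U)$, and $a_U\ge-0.18r\ge-\frac M2\log2$ by Proposition~\ref{p:add} and $r\le M$. Otherwise $a_U\ge(a_S+a_U)/2\ge-\frac M2\log2$ by Proposition~\ref{p:one}. Rational outsiders obtain at least $v(U)$ in total, since they may merge. Hence $d(S)\le C(\cK)-v(U)\le x(S)+\frac M2\log2$.
\end{IEEEproof}

Call an RX \emph{faithful} if, in each time slot, every coalition receives a rate between its SUD rate and its interference-free rate. The rule may depend on the partition and on the covariances used in the slot. SUD and all time shared SIC receivers are faithful.

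\begin{thm}\label{t:low}
For each $r\ge1$ there is a system with $r$ streams and per-antenna budgets in which, for every faithful RX and every choice of pure NE, merging expectations give $\epsilon^*>0.052r$ and $\alpha^*>1.02$.
\end{thm}
\begin{IEEEproof}
Let $\nu=15.9$ and $s=1-1/\nu$. Take $16$ users, each with $11$ antennas and, for now, one budget $s/16$. The first antenna of each user reaches a common receive antenna with power gain $\nu/16$. Each other antenna reaches a receive antenna of its own with gain $1$. The GC covariance is $s\mathbf1\mathbf1^H/16$ on the first antennas, so $r=1$ and $C(\cK)=\log\nu$.

Let $U$ be a single user. Since $1+s/160<16/\nu$, its unique water-filling covariance uses only its ten private antennas. This covariance earns $C(U)$ even under SUD, and any other earns less even without interference. So $U$ uses it at every NE. The other $15$ users then obtain at least $\log(1+(15/16)^2(\nu-1))>2.6458$. Any allocation gives some $15$ users at most $\frac{15}{16}\log\nu<2.5935$. This proves both bounds for $r=1$, and $r$ orthogonal copies give the general case.

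For per-antenna budgets, multiply each user's channel by the unitary $11$-point Fourier matrix and split its budget equally. The feasible sets only shrink. The covariances used above are diagonal within each user, so after the rotation they load its antennas equally and remain feasible.
\end{IEEEproof}

\subsection{Discussion}\label{sec:disc}
\subsubsection{Must the time sharing depend on the partition?}
Suppose the RX draws an order of the users from a fixed distribution and decodes each coalition at the position of its last member, as in \cite{YJM}. Take $M=2$ and three single antenna users with pairwise linearly independent channels. If user $k$ is last with probability $p_k$, the other two together obtain $2-p_k$ degrees of freedom. The three pairs demand $5$ in total, while any allocation offers them $4$. So $\epsilon^*$ grows without bound with the SNR, whatever the distribution.

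\subsubsection{Which restrictions are necessary?}
If coalitions may pool power, take $M=1$, two users with unit gain and no power, and two with power $P$ and no gain. Any three obtain $\log(1+2P)$ and cannot be jammed, while the GC obtains $\log(1+4P)$. Hence $\alpha^*\to4/3$ and $\epsilon^*\to\infty$ as $P\to\infty$.

Nor is there a constant gap when outsiders are expected to split into singletons. With $M=1$ and $K$ users of received amplitude $\sqrt P/K$, the interference of singletons vanishes as $K\to\infty$. Any half of the users then obtains about $\log(1+P/4)$ out of $\log(1+P)$.

\subsubsection{What remains open?}
The constants of Theorem~\ref{t:sic} are not known to be sharp. Under merging expectations, the worst-case penalty for the best faithful RX lies between $0.075$ and $0.26$ bit per stream, and its worst-case relative cost lies between $2\%$ and $20\%$.

\section{Conclusions}\label{sec:con}
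With individual power budgets and cost-free cooperation, the core of the TX cooperation game can be empty, but one explicit allocation is always close to stable. Against jamming or unchanged interference, no coalition gains more than $0.8\%$, and the worst-case penalty is exactly $\delta$ per stream. Against outsiders that merge and maximize their own rate, a balanced SIC RX keeps the gain below $0.26$ bit per stream at every SNR, and no faithful RX can remove it on all channels.

\begin{thebibliography}{99}
\bibitem{La} R. J. La and V. Anantharam, ``A game-theoretic look at the Gaussian multiaccess channel,'' \emph{DIMACS Ser. Discrete Math. Theoret. Comput. Sci.}, vol. 66, 2004.
\bibitem{Madiman} M. Madiman, ``Cores of cooperative games in information theory,'' arXiv:0901.0062.
\bibitem{Mathur} S. Mathur, L. Sankar and N. B. Mandayam, ``Coalitions in cooperative wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 26, 2008.
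\bibitem{YJM} S. Yerramalli, R. Jain and U. Mitra, ``Coalitional games for transmitter cooperation in MIMO multiple access channels,'' arXiv:1206.3350.
\bibitem{MJ} R. Mochaourab and E. Jorswieck, ``Coalitional games in MISO interference channels: Epsilon-core and coalition structure stable set,'' arXiv:1402.5265.
\bibitem{Cao} Y. Cao and M. Wang, ``Realizing cooperation in mobile distributed MIMO: Games and incentives,'' arXiv:2612.06934.
\bibitem{Owen} G. Owen, ``On the core of linear production games,'' \emph{Math. Programming}, vol. 9, 1975.
\bibitem{Vu} M. Vu, ``The capacity of MIMO channels with per-antenna power constraint,'' arXiv:1106.5039.
\bibitem{WSS} H. Weingarten, Y. Steinberg and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{SS} L. S. Shapley and M. Shubik, ``Quasi-cores in a monetary economy with nonconvex preferences,'' \emph{Econometrica}, vol. 34, 1966.
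\bibitem{Bach} Y. Bachrach \emph{et al.}, ``The cost of stability in coalitional games,'' in \emph{Proc. SAGT}, 2009.
\bibitem{Hafalir} I. E. Hafalir, ``Efficiency in coalition games with externalities,'' \emph{Games Econ. Behav.}, vol. 61, 2007.
\bibitem{YuLan} W. Yu and T. Lan, ``Minimax duality of Gaussian vector broadcast channels,'' in \emph{Proc. IEEE ISIT}, 2004; W. Yu, ``Uplink--downlink duality via minimax duality,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{HP} F. Hansen and G. K. Pedersen, ``Jensen's operator inequality,'' \emph{Bull. London Math. Soc.}, vol. 35, 2003.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Yu04} W. Yu, W. Rhee, S. Boyd and J. M. Cioffi, ``Iterative water-filling for Gaussian vector multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\end{thebibliography}
\end{document}
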